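\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,hmargin=1.15in,vmargin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{Exa}{Example}[section]
\newtheorem{as}{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Optimality of Doubly Stochastic Learning under Local Privacy,\\ and the Need for Polynomially Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
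\maketitle

\begin{abstract}
Lin and Rosasco bounded the excess risk of doubly stochastic kernel regression by $O(T^{-2\zeta/(2\zeta+\gamma+1)}\ln T)$, where $\zeta$ and $\gamma$ are the source and capacity exponents. We show that their exponent is exactly the minimax exponent of kernel regression under local differential privacy. Let $T$ users have privacy level $\alpha\le1$, put $N=T\alpha^2$, and suppose that $2\zeta+\gamma>1$. The minimax risk is then of order $N^{-2\zeta/(2\zeta+\gamma+1)}$, and a doubly stochastic algorithm attains it with one bit per user. We also determine when its sequential nature is needed. For every fixed number of rounds, the minimax risk is of order $N^{-2\zeta/(\max(2\zeta,1)+\gamma+1)}$. Thus one round is optimal when $\zeta\ge1/2$. When $\zeta<1/2$, any improvement on the one-round exponent requires $N^{\Omega(1)}$ rounds. The rates have no logarithmic factors, and the lower bounds allow arbitrary private channels and arbitrary estimators. The main step replaces a round of private messages by linear measurements of the design covariance and a small amount of side information.
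\end{abstract}

\section{Introduction}
The doubly stochastic algorithm \cite{dai} learns a function in one pass over the data. At each step it draws a new random feature \cite{rr}, computes one coefficient from the current sample, and then discards that sample. For the square loss, Lin and Rosasco \cite{lr} proved the rate $T^{-2\zeta/(2\zeta+\gamma+1)}\ln T$. This is slower than the minimax rate $T^{-2\zeta/(2\zeta+\gamma)}$ of \cite{cdv}, and they proposed closing the gap as a problem for future work.

Our starting point is that a sample influences the algorithm through a single number. The random feature already adds so much noise that this number can be replaced by a randomized bit at no cost in the rate. The resulting algorithm is locally differentially private \cite{klnrs,djw}: the learner never sees a sample. This suggests two questions. Is the rate of \cite{lr} the best possible for a learner with this property? And must the users be questioned one after another, as the algorithm does?

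The second question is a case of one raised in \cite{stu}. Least squares is usually cited as a problem that needs no interaction, since users can release noisy first and second moments \cite{stu,zmw,df20}. In the nonparametric setting this turns out to be true precisely when the source condition puts the target in the reproducing kernel Hilbert space (RKHS).

We answer both questions for bounded outputs and $2\zeta+\gamma>1$. First, the one-bit doubly stochastic algorithm is minimax optimal among sequential locally private protocols. Second, one round attains the same rate if $\zeta\geq1/2$. Third, if $\zeta<1/2$, protocols with $N^{o(1)}$ rounds have a strictly worse optimal exponent, which we determine. The third result is the hardest, because a user may apply any nonlinear function to a sample, and messages from earlier rounds may guide that choice.

Section~\ref{sec:setting} describes the model and the algorithms. Section~\ref{sec:main} states the results and compares them with earlier work. Sections~\ref{sec:dec}--\ref{sec:derive} contain the proofs.

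\section{Learning Setting and Private Doubly Stochastic Algorithms}\label{sec:setting}
Let $\rho$ be an unknown distribution on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mE[y\mid x]$. The excess square risk of $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. Let $K$ be a known positive semidefinite kernel on $X$, and let $L=L_K$ be its integral operator on $L^2(\rho_X)$.

User $t\in\{1,\dots,T\}$ holds an independent sample $(x_t,y_t)$ from $\rho$ and sends one message, drawn from a channel $Q_t(\cdot\mid x_t,y_t)$ with values in a standard Borel space. A channel is \emph{$\alpha$-private} if
\[
Q(E\mid x,y)\le e^{\alpha}Q(E\mid x',y')\qquad\text{for all events $E$ and all }(x,y),(x',y').
\]
A \emph{protocol} chooses each $\alpha$-private channel $Q_t$ from public randomness and the earlier messages. It then outputs an arbitrary measurable function $\hat f$ on $X$. It has \emph{$r$ rounds} if the users are questioned in at most $r$ consecutive groups, and the size and channels of each group depend only on the public randomness and the messages of earlier groups. Thus $r=1$ is the non-interactive case, while $r=T$ is no restriction. Throughout,
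\[
0<\alpha\le1,\qquad N=T\alpha^2\ge1 .
\]

Our algorithms use only randomized response \cite{warner,djw}. To \emph{report} a number $u\in[-G_0,G_0]$, a user sends $b\in\{-1,1\}$ with
\begin{equation}\label{rr}
\mE b=u/G,\qquad G=G_0\coth(\alpha/2)\le3G_0/\alpha .
\end{equation}
Both values of $b$ have probability between $(1-\tanh(\alpha/2))/2$ and $(1+\tanh(\alpha/2))/2$, so the channel is $\alpha$-private.

A \emph{feature representation} of $K$ consists of a random element $v$ and jointly measurable functions $\phi_v(x),\chi_v(x)$ such that, for some $\kappa\ge1$ and all $x,x'$ and $q\ge2$,
\begin{equation}\label{feat}
\begin{gathered}
\mE_v\phi_v(x)\phi_v(x')=\mE_v\chi_v(x)\phi_v(x')=K(x,x'),\\
|\chi_v(x)|\le\kappa,\qquad (\mE_v|\phi_v(x)|^q)^{1/q}\le\kappa\sqrt q .
\end{gathered}
\end{equation}
Bounded features, as used in \cite{lr}, satisfy this with $\chi=\phi$. Random Fourier features are the standard instance.

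\begin{Exa}[Gaussian features]\label{ex:gauss}
Let $K(x,x)\le1$, and let $(h_j)$ be a countable orthonormal basis of the RKHS. For independent standard Gaussians $v_j$, put $\phi_v(x)=\sum_jv_jh_j(x)$ and $\chi_v(x)=\sqrt{\pi K(x,x)/2}\,\sign\phi_v(x)$. For each $x$ the series converges almost surely; we set it to zero where it diverges. Regressing $\phi_v(x')$ on $\phi_v(x)$ shows that \eqref{feat} holds with $\kappa=\sqrt{\pi/2}$.
\end{Exa}

\paragraph{The sequential algorithm.} Write $[u]_B$ for the projection of $u$ onto $[-B,B]$. Let $v_1,\dots,v_T$ be public independent copies of $v$, and put $f_1=0$. User $t$ reports $([f_t(x_t)]_B-y_t)\chi_{v_t}(x_t)$ by a bit $b_t$, with $G_0=(B+1)\kappa$. The learner sets
\begin{equation}\label{alg}
f_{t+1}=f_t-\eta Gb_t\phi_{v_t},\qquad
\hat f=\frac1{\lceil T/2\rceil}\sum_{T/2<t\le T}[f_t]_B .
\end{equation}
Without clipping and randomized response, this recursion is the unregularized algorithm of \cite{lr}. Apart from the seeds of the features, the learner stores $T$ bits.

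\paragraph{The one-round algorithm.} Draw $m$ public Gaussian features and put
\[
z_0(x)=m^{-1/2}(\phi_{v_i}(x))_{i\le m},\qquad z(x)=z_0(x)\mathbf 1\{|z_0(x)|\le2\}.
\]
User $t$ forms the $m\times(m+1)$ matrix $P_t=z(x_t)\,(z(x_t)^\top,\ y_t)$. Given a public matrix $\Xi_t$ of independent standard Gaussians, the user reports $\sqrt{\pi/2}\,|P_t|\sign\la\Xi_t,P_t\ra$ by a bit $b_t$, with $G_0=6$. After collecting all the bits, the learner computes
\begin{equation}\label{alg1}
w_1=0,\qquad w_{t+1}=w_t-\eta Gb_t\,\Xi_t\binom{w_t}{-1},\qquad \hat f=[\la w_{T+1},z(\cdot)\ra]_1 .
\end{equation}

\paragraph{Notation} We write $\|\cdot\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For a positive trace class operator $A$, put $\cN_A(\lambda)=\tr(A(A+\lambda)^{-1})$, and let $\cN=\cN_L$. For a probability measure $\nu$, put $\nu(h)=\int h\,d\nu$. Relative entropy is $\KL$, and the quadratic Wasserstein distance is $\cW$. Constants $C,c>0$ may change from line to line and never depend on $T$, $\alpha$ or $r$.

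\section{Generalization Properties under Local Privacy}\label{sec:main}
\subsection{Assumptions}
We use the source and capacity conditions of \cite{lr}, with a normalized kernel. Unlike \cite{lr}, we require bounded outputs.

\begin{as}\label{a1}
The kernel is measurable, its RKHS is separable, $K(x,x)\le1$ for all $x$, and $|y|\le1$.
\end{as}
\begin{as}\label{a2}
For some $\zeta>0$ and $R\ge1$, we have $f_\rho=L^\zeta g$ with $\|g\|_\rho\le R$.
\end{as}
\begin{as}\label{a3}
For some $\gamma\in(0,1]$ and $c_\gamma\ge1$, we have $\cN(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$.
\end{as}

Assumption~\ref{a1} gives $\|L\|\le\tr L\le1$ and $\|L^{1/2}h\|_{L^\infty(\rho_X)}\le\|h\|_\rho$. It also implies Assumption~\ref{a3} with $\gamma=1$. Assumption~\ref{a2} places $f_\rho$ in the RKHS when $\zeta\ge1/2$.

\subsection{Main Results}
The constants below depend only on $\zeta,\gamma,R,c_\gamma$ and $\kappa$. The first theorem says that randomized response preserves the rate of \cite{lr}, with $N$ in place of $T$.

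\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, run \eqref{alg} with any feature representation, $B=R+1$, and $\eta=T^{-1}N^{1/(2\zeta+\gamma+1)}$. Then
\[
\mE\|\hat f-f_\rho\|_\rho^2\le C N^{-\frac{2\zeta}{2\zeta+\gamma+1}} .
\]
\end{thm}

For the lower bounds we take the linear kernel on the unit ball of $\ell^2$. Every kernel satisfying Assumption~\ref{a1} is obtained from this one through its feature map. Let $\mathcal P$ be the set of distributions that satisfy Assumptions \ref{a1}--\ref{a3} for this kernel.

\begin{thm}\label{t2}
If $2\zeta+\gamma\ge1$, every protocol satisfies
\[
\sup_{\rho\in\mathcal P}\mE\|\hat f-f_\rho\|_\rho^2\ge\tfrac18(32N)^{-\frac{2\zeta}{2\zeta+\gamma+1}} .
\]
\end{thm}

We next limit the number of rounds. Put $\bar\zeta=\max(\zeta,1/2)$.

\begin{thm}\label{t3}
Under Assumptions \ref{a1}--\ref{a3}, there are constants $a_1,a_2$ with the following property. Put $\lambda=a_2N^{-1/(2\bar\zeta+\gamma+1)}$, and run \eqref{alg1} with $\eta=1/(\lambda T)$ and $m=\lceil a_1\lambda^{1-\gamma-2\bar\zeta}\rceil$. Then
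\[
\mE\|\hat f-f_\rho\|_\rho^2\le CN^{-\frac{2\zeta}{2\bar\zeta+\gamma+1}} .
\]
\end{thm}

For $\zeta<1/2$ this is slower than Theorem~\ref{t1}. Our main lower bound shows that only a polynomial number of rounds can improve the exponent.

\begin{thm}\label{t4}
Let $\zeta\le1/2$ and $2\zeta+\gamma>1$. There is a constant $C=C(\zeta,\gamma)$ such that, for every $r\ge1$, every protocol with $r$ rounds satisfies
\[
\sup_{\rho\in\mathcal P}\mE\|\hat f-f_\rho\|_\rho^2\ge(2r)^{-C}N^{-\frac{2\zeta}{2+\gamma}} .
\]
\end{thm}

Let $\mathfrak M_r$ be the minimax risk over $\mathcal P$ for protocols with $r$ rounds. The four theorems give the following at once.

\begin{corollary}\label{cor}
Let $2\zeta+\gamma>1$. Then
\[
\mathfrak M_T\asymp N^{-\frac{2\zeta}{2\zeta+\gamma+1}},\qquad\text{and}\qquad
\mathfrak M_r\asymp N^{-\frac{2\zeta}{\max(2\zeta,1)+\gamma+1}}\quad\text{for each fixed }r .
\]
Both rates are attained with one bit per user. If $\zeta<1/2$ and $\mathfrak M_r\le N^{-2\zeta/(2+\gamma)-s}$ for some $s>0$, then $r\ge N^{s/C}/2$.
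\end{corollary}

For example, when $\gamma=1$ and $\zeta=1/4$, the doubly stochastic algorithm has risk $O(N^{-1/5})$. Every protocol with polylogarithmically many rounds has worst-case risk at least $N^{-1/6-o(1)}$.

The proofs explain the threshold. Resolving eigenvalues down to $\lambda$ by private gradients takes $N\asymp\lambda^{-1-\gamma-2\zeta}$. Learning the covariance to that resolution takes $N\asymp\lambda^{-2-\gamma}$. When the covariance is too expensive, the learner must solve an ill-conditioned linear system iteratively, and a round advances it by about one iteration.

\paragraph{Discussions}
At constant $\alpha$, Theorem~\ref{t1} has the exponent of \cite[Corollary 3.2]{lr}, without the logarithm. Theorem~\ref{t2} shows that no change of step-size, averaging, momentum or features improves this exponent while keeping local privacy. It places no limit on non-private variants. Its hard distributions are supported on $\{0,e_1,e_2,\dots\}$, where the linear kernel has bounded random sign features, as \cite{lr} requires.

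The closest private result is by Chen, Li, Rakhlin and Simchi-Levi \cite{clrs}. They characterize finite-dimensional locally private regression up to polynomial factors in the dimension. They also obtain nearly optimal dimension-free rates for bounded covariates and parameters, using an improper gradient method. That setting corresponds to $(\zeta,\gamma)=(1/2,1)$, and we claim no novelty for the sequential exponent at that point. Zheng, Mou and Wang \cite{zmw} combine random Fourier features with noisy moments. They obtain error $\tilde O((d/N)^{1/4})$ for a regularized objective in input dimension $d$. Algorithm \eqref{alg1} follows this approach and that of \cite{stu}, with a feature count taken from the leverage score analysis of \cite{ruro}. Locally private partitioning estimates are studied in \cite{bgw}, and kernel learning with a trusted curator in \cite{lpa}.

The round lower bounds in \cite{stu} concern restricted oracles. The unconditional bounds in \cite{df19,df20} concern non-interactive protocols for classification and convex learning. Theorem~\ref{t4} applies to the square loss, to all private channels, and to polynomially many rounds.

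Several ingredients are borrowed. The convex potential for a clipped predictor is the matching loss of \cite{ahw}. Theorem~\ref{t2} uses the private Assouad method of \cite{djw}. Rejection sampling of private messages comes from \cite{klnrs,bs}. Fisher information under local privacy is studied in \cite{bco}, and it is converted to mutual information by a logarithmic Sobolev inequality in \cite{alpc}. Reducing posterior variance through noisy side information is the idea of \cite{eldan,em}. Random matrices are used as hard instances for matrix--vector queries in \cite{bhsw,chewi}. Propositions~\ref{p:linear} and \ref{p:smooth} are what allow us to treat arbitrary private queries.

Some questions remain. We do not determine the best power of $r$ in Theorem~\ref{t4}, or the minimax rates when $2\zeta+\gamma<1$. Each user is questioned once, and the algorithms are tuned with the parameters of the class. The lower bounds are worst-case, so particular kernels or designs may allow faster rates.

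\section{Error Decomposition}\label{sec:dec}
We start with three spectral estimates.

\begin{lemma}\label{l:spec}
Let $A$ be positive and of trace class, with $\|A\|\le4$ and $\eta\|A\|\le1$. Suppose that $\lambda=1/(\eta T)\le1$, and put $p_k(A)=\eta\sum_{0\le j<k}(I-\eta A)^j$. For $0\le k\le T$, $s\ge0$ and $0\le u\le1/2$,
\begin{align}
\eta\textstyle\sum_{0\le j<T}\tr\big((I-\eta A)^{2j}A\big)&\le2\cN_A(\lambda),\label{s1}\\
\|(I-\eta A)^k(A+\lambda)^s\|&\le C(s)(1+\eta k)^{-s},\label{s2}\\
\|A^{1/2}p_k(A)(A+\lambda)^u\|&\le\sqrt2\,\lambda^{u-1/2}.\label{s3}
\end{align}
\end{lemma}
\begin{proof}
For $\sigma$ in the spectrum, $\sigma p_k(\sigma)=1-(1-\eta\sigma)^k\le\min(1,\sigma/\lambda)\le2\sigma/(\sigma+\lambda)$. This gives \eqref{s1}. It also gives \eqref{s3}, on treating $\sigma\le\lambda$ and $\sigma>\lambda$ separately. For \eqref{s2}, use $(1-\eta\sigma)^k\le e^{-\eta k\sigma}$ and $(\sigma+\lambda)(1+\eta k)\le6+\eta k\sigma$.
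\end{proof}

For the rest of this section consider \eqref{alg} under Assumptions \ref{a1} and \ref{a2}, with $B=R+1$, $\eta\le1$ and $\lambda=1/(\eta T)\le1$. Let $\mE_t$ denote expectation given the first $t-1$ steps. Put $g_t=[f_t]_B-f_\rho$ and $M_t=Lg_t-Gb_t\phi_{v_t}$. By \eqref{rr}, \eqref{feat} and $b_t^2=1$,
\begin{equation}\label{rec}
f_{t+1}=f_t-\eta Lg_t+\eta M_t,\qquad\mE_tM_t=0,\qquad\mE_t[M_t\otimes M_t]\preceq G^2L .
\end{equation}
The iterates need not lie in the RKHS, and clipping makes the recursion nonlinear. For rough targets we handle both issues with a moving comparator, which absorbs the high-frequency part of the noise.

\begin{pro}\label{p:rough}
If $\zeta\le1/2$, then $T^{-1}\sum_{t\le T}\mE\|g_t\|_\rho^2\le2R^2\lambda^{2\zeta}+\eta G^2(2\cN(\lambda)+1)$.
\end{pro}
\begin{proof}
Define $F(f)=\int\int_{f_\rho(x)}^{f(x)}([u]_B-f_\rho(x))\,du\,d\rho_X(x)$. This functional is convex, with gradient $[f]_B-f_\rho$. Since $|f_\rho|\le B$,
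\[
\|[f]_B-f_\rho\|_\rho^2\le2F(f)\le\|f-f_\rho\|_\rho^2 .
\]
Put $h_t=L(L+\lambda)^{-1}f_\rho+\eta\lambda(L+\lambda)^{-1}\sum_{k<t}M_k$. Orthogonality of the $M_k$ gives
\[
2\mE F(h_t)\le R^2\lambda^{2\zeta}+\eta^2\lambda^2TG^2\tr(L(L+\lambda)^{-2})\le R^2\lambda^{2\zeta}+\eta G^2\cN(\lambda).
\]
By \eqref{rec}, $f_t-h_t=L^{1/2}u_t$, where $u_1=-L^{1/2}(L+\lambda)^{-1}f_\rho$ and
\[
u_{t+1}=u_t-\eta L^{1/2}g_t+\eta L^{1/2}(L+\lambda)^{-1}M_t .
\]
We have $\|u_1\|_\rho^2\le R^2\lambda^{2\zeta-1}$ and $\|g_t\|_\rho\le G$. Hence
\[
\mE\|u_{t+1}\|_\rho^2\le\mE\|u_t\|_\rho^2-2\eta\,\mE\la g_t,f_t-h_t\ra_\rho+\eta^2G^2(1+\cN(\lambda)).
\]
Convexity gives $\la g_t,f_t-h_t\ra_\rho\ge F(f_t)-F(h_t)$. Sum over $t$ and divide by $\eta T=1/\lambda$.
\end{proof}

For smooth targets we compare with a linear recursion, and show that clipping has little effect.

\begin{pro}\label{p:sm}
Let $\zeta>1/2$, $\lambda\ge T^{-1/2}$ and $q\ge4$. For $T/2<t\le T$,
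\[
\mE\|g_t\|_\rho^2\le C(q)\big(\lambda^{2\zeta}+\eta G^2\cN(\lambda)+\lambda^{-2}(\eta G^2/\lambda)^{q/2}\big).
\]
\end{pro}
\begin{proof}
Write $\Pi_j=(I-\eta L)^j$, $S_t=\eta\sum_{k<t}\Pi_{t-1-k}M_k$, and $h_t=(I-\Pi_{t-1})f_\rho+S_t$. Then $h_{t+1}=h_t-\eta L(h_t-f_\rho)+\eta M_t$. By \eqref{s1} and \eqref{s2},
\[
\mE\|h_t-f_\rho\|_\rho^2\le C\lambda^{2\zeta}+2\eta G^2\cN(\lambda)\qquad(t>T/2).
\]
Since $\|g_t\|_\rho\le\|f_t-f_\rho\|_\rho$, it remains to bound $f_t-h_t$.

We can write $[f_t]_B-[h_t]_B=D_t(f_t-h_t)$, where $D_t$ is multiplication by a function with values in $[0,1]$. Thus $f_t-h_t=L^{1/2}u_t$, where $u_1=0$ and
\[
u_{t+1}=(I-\eta L^{1/2}D_tL^{1/2})u_t+\eta L^{1/2}(h_t-[h_t]_B).
\]
The first operator is a contraction. Also $|(I-\Pi_{t-1})f_\rho|\le R$ almost everywhere, so $|h_t-[h_t]_B|\le(|S_t|-1)_+\le|S_t|^{q/2}$. It follows that
\begin{equation}\label{clip}
\mE\|f_t-h_t\|_\rho^2\le\lambda^{-2}\max_{k\le T}\int\mE|S_k(x)|^q\,d\rho_X(x).
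\end{equation}

For every measurable set $E$, the inequality $\Pi_jL\Pi_j\preceq L$ gives
\[
\int_E\mE_v|\Pi_j\phi_v|^2d\rho_X=\tr(\mathbf 1_E\Pi_jL\Pi_j\mathbf 1_E)\le\tr(\mathbf 1_EL\mathbf 1_E)\le\rho_X(E).
\]
Therefore $\mE_v|(\Pi_j\phi_v)(x)|^2\le1$ almost everywhere. Moreover $\Pi_j\phi_v=\phi_v-Lp_j(L)\phi_v$, and by \eqref{s3} the last term is bounded pointwise by $\sqrt{2/\lambda}\,\|\phi_v\|_\rho$. So $\int\mE_v|\Pi_j\phi_v|^qd\rho_X\le C(q)\lambda^{-q/2}$.

Rosenthal's inequality \cite[Theorem 2.12]{hh} states that real martingale differences $d_k$ satisfy
$\mE|\sum d_k|^q\le C(q)\{\mE(\sum\mE_kd_k^2)^{q/2}+\sum\mE|d_k|^q\}$.
Applied at each $x$, it bounds the integral in \eqref{clip} by
\[
C(q)(\eta^2G^2T)^{q/2}\big(1+T(\lambda T)^{-q/2}\big)\le 2C(q)(\eta G^2/\lambda)^{q/2}.\qedhere
\]
\end{proof}

\section{Estimating the Error of One Round}\label{sec:one}
In this section the features of \eqref{alg1} are fixed. Define $S:\mR^m\to L^2(\rho_X)$ by $Sw=\la w,z(\cdot)\ra$, and put $\tilde L=SS^*$. Then $\|\tilde L\|\le4$.

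\begin{pro}\label{p:one}
Under Assumptions \ref{a1} and \ref{a2}, let $\eta\le1/4$, $\lambda=1/(\eta T)\le1$ and $\eta G^2m\le\lambda/2$. Suppose that
\begin{equation}\label{good}
\|(L+\lambda)^{-1/2}(\tilde L-L)(L+\lambda)^{-1/2}\|\le\tfrac12\lambda^{\bar\zeta-1/2}.
\end{equation}
Then, with $u=\min(\zeta,1/2)$,
\[
\mE\|Sw_{T+1}-f_\rho\|_\rho^2\le C\lambda^{2\zeta}+C\lambda^{2u}\cN_{\tilde L}(\lambda)/m .
\]
\end{pro}
\begin{proof}
Given the sample of user $t$, the mean of $Gb_t\Xi_t$ is $P_t$. Hence
\[
w_{t+1}=w_t-\eta S^*(Sw_t-f_\rho)+\eta M_t,
\]
where now $M_t$ is a martingale difference with conditional covariance at most $G^2(1+|w_t|^2)I_m$. In particular, $\mE w_{t+1}=S^*p_t(\tilde L)f_\rho$.

By \eqref{good}, $L+\lambda\preceq2(\tilde L+\lambda)$. Since $s\mapsto s^{2u}$ is operator monotone,
\begin{equation}\label{heinz}
\|(\tilde L+\lambda)^{-u}f_\rho\|_\rho\le\sqrt2R .
\end{equation}
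So $|\mE w_t|^2\le4R^2\lambda^{2u-1}$ by \eqref{s3}. Put $V=\max_{t\le T+1}\mE(1+|w_t|^2)$. Then
\[
V\le1+4R^2\lambda^{2u-1}+\eta^2TG^2mV,
\]
and the last term is at most $V/2$. Thus $V\le C\lambda^{2u-1}$. By \eqref{s1}, the variance of $Sw_{T+1}$ is at most $2\eta G^2V\cN_{\tilde L}(\lambda)\le C\lambda^{2u}\cN_{\tilde L}(\lambda)/m$.

The bias is $(I-\eta\tilde L)^Tf_\rho$. If $\zeta\le1/2$, its norm is at most $C\lambda^\zeta$ by \eqref{heinz} and \eqref{s2}. If $\zeta>1/2$, write it as
\[
(I-\eta L)^Tf_\rho+\eta\sum_{k=0}^{T-1}(I-\eta\tilde L)^{T-1-k}(L-\tilde L)(I-\eta L)^kf_\rho .
\]
By \eqref{good} and \eqref{s2}, its norm is at most
\[
C\lambda^\zeta+C\lambda^{\zeta-1/2}\,\eta\sum_{k=0}^{T-1}(1+\eta(T-1-k))^{-1/2}(1+\eta k)^{-\zeta-1/2}.
\]
Including the factor $\eta$, the terms with $k<T/2$ sum to at most $C\lambda^{1/2}$, and the others to at most $C\lambda^\zeta$. The bias is again at most $C\lambda^\zeta$.
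\end{proof}

\section{Bounding the Progress of a Round}\label{sec:rounds}
This section concerns the estimation of the solution of a random linear system. Privacy will enter in Section~\ref{sec:derive}. From now on $C_r$ denotes a quantity bounded by $(2r)^C$ for an absolute constant $C$.

We use three standard inequalities \cite{bgl}. Let $\nu=N(\mu,\Gamma)$ with $\Gamma\preceq sI$. For a Lipschitz vector-valued map $h$ and a probability measure $\pi$,
\begin{gather}
\nu(|h-\nu(h)|^2)\le\nu\big(\tr(\nabla h\,\Gamma\,\nabla h^\top)\big),\label{poinc}\\
\KL(\pi\|\nu)\le\frac s2\,\pi\Big(\Big|\nabla\log\frac{d\pi}{d\nu}\Big|^2\Big),\qquad
\cW^2(\pi,\nu)\le2s\KL(\pi\|\nu).\label{lsi}
\end{gather}
These are the Poincar\'e, logarithmic Sobolev and Talagrand inequalities. We use the second only when $\sqrt{d\pi/d\nu}$ is Lipschitz.

\subsection{A Random Linear System}
Put
\[
\tau=\frac{r+1}{r+2},\qquad\Delta=\frac1{4(r+1)(r+2)},\qquad a=\tau+\tau^{-1}=2+4\Delta .
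\]
On the Euclidean space of symmetric $d\times d$ matrices let $\nu_0=N(0,\frac2dI)$, the Gaussian orthogonal ensemble. We have $\nu_0(W^2)=(1+1/d)I$, and $\nu_0(\|W\|>2+t)\le2e^{-dt^2/4}$ by \cite[Theorem II.11]{ds}. The expected spectral distribution is within Kolmogorov distance $Cd^{-1/4}$ of the semicircle law on $[-2,2]$ \cite{bai}.

Assume that $d\ge8/\Delta^2$. Let $\psi(W)=\min\{1,(2+2\Delta-\|W\|)_+/\Delta\}$, and take the prior $\pi_0\propto\psi^2\nu_0$. It is supported on $\Omega=\{\|W\|\le2+2\Delta\}$. Since $\nu_0(\psi^2)\ge1/2$ and $\psi$ is $\Delta^{-1}$-Lipschitz,
\begin{equation}\label{prior}
\pi_0(|\nabla\log\psi^2|^2)\le8/\Delta^2 .
\end{equation}
On $\Omega$, the matrix $\Sigma=aI-W$ satisfies $2\Delta I\preceq\Sigma\preceq5I$. The vector to be estimated is $\theta=\Sigma^{-1}e_1$.

To define $\theta$ for all $W$, put $g(x)=1/(a-\min(x,2+3\Delta))$, $\cR=g(W)$ and $\theta=\cR e_1$. Then $\|\cR\|\le\Delta^{-1}$, and both $\cR$ and $\theta$ are $\Delta^{-2}$-Lipschitz for the Euclidean norms. By orthogonal invariance, $\nu_0(\cR)=m_1I$ and $\nu_0(|\theta|^2)=m_2$, where $m_k=\nu_0(\tr\cR^k)/d$. The semicircle integrals of $g$ and $g^2$ are $\tau$ and $\tau^2/(1-\tau^2)$. Both functions are monotone and bounded by $C_r$, so
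\begin{equation}\label{semi}
|m_1-\tau|+\Big|m_2-\frac{\tau^2}{1-\t^2}\Big|\le C_rd^{-1/4}.
\end{equation}

An \emph{experiment} starts from $W\sim\pi_0$ and a $\sigma$-field $\cG_0$ independent of $W$. It makes finitely many observations
\[
Y_j=\Phi_j(W)+\xi_j,\qquad\cG_j=\sigma(\cG_{j-1},Y_j).
\]
The map $\Phi_j$ is smooth near $\Omega$ and takes values in a Euclidean space. Both the map and the dimension are $\cG_{j-1}$-measurable. Given $W$ and $\cG_{j-1}$, the noise $\xi_j$ is standard Gaussian. The \emph{cost} of observation $j$ is $\mE|\nabla\Phi_j(W)|^2$.

Some indices are designated in advance as \emph{linear}, and for these $\Phi_j$ is a linear map $\Lambda_j$. The other observations are called \emph{hints}. Let $J_j$ be $8/\Delta^2$ plus the total cost of the hints up to time $j$. Let $\pi_j$ be the law of $W$ given $\cG_j$. Define the Gaussian measure
\[
\nu_j(dW)\propto\exp\Big(-\tfrac12\sum_{i\le j,\ i\text{ linear}}|Y_i-\Lambda_iW|^2\Big)\nu_0(dW),
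\]
and write $\nu_j=N(\bar W_j,\Gamma_j)$. Note that $\Gamma_j\preceq\Gamma_{j-1}\preceq\frac2dI$.

\begin{lemma}\label{l:post}
For every $j$, we have $\mE\KL(\pi_j\|\nu_j)\le J_j/d$ and $\mE\cW^2(\pi_j,\nu_j)\le4J_j/d^2$.
\end{lemma}
\begin{proof}
By Bayes' formula, the gradient of $\log(d\pi_j/d\nu_j)$ at the true $W$ is
\[
\nabla\log\psi^2(W)+\sum_{i\le j,\ i\text{ a hint}}\nabla\Phi_i(W)^\top\xi_i .
\]
The summands are orthogonal in $L^2$. By \eqref{prior}, the second moment of their sum is at most $J_j$. Apply \eqref{lsi} conditionally on $\cG_j$, with $s=2/d$.
\end{proof}

\subsection{Linear Observations}
The next result says that one linear observation, however many coordinates it has, achieves essentially no more than one step of a Krylov method.

\begin{pro}\label{p:linear}
There is an absolute constant $C_0$ for which the following holds with $\epsilon=(2r)^{-C_0}$ and $d\ge1/\epsilon$. Consider an experiment with $r$ linear observations of total cost at most $\epsilon d^3$, and at most $2r+1$ hints. Suppose that $J_j\le\epsilon d^2$ for all $j$. Then every estimator $\hat\theta$ based on the experiment satisfies $\mE|\hat\theta-\theta|^2\ge1/16$.
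\end{pro}
\begin{proof}
Take $C_0$ large enough that $1/\epsilon\ge32/\Delta^2$. Apply Lemma~\ref{l:post} twice, the second time regarding every observation as a hint. This gives
\begin{equation}\label{close}
\mE\KL(\pi_j\|\nu_j)\le\epsilon d,\qquad\mE\cW^2(\pi_j,\nu_j)\le4\epsilon,\qquad\mE\cW^2(\pi_j,\nu_0)\le8\epsilon d .
\end{equation}
The sequence $\theta_j=\pi_j(\theta)$ is a martingale bounded by $C_r$. By \eqref{close},
\begin{equation}\label{means}
\mE|\theta_j-\nu_j(\theta)|^2\le C_r\epsilon .
\end{equation}
If $j$ is a hint, then $\nu_j=\nu_{j-1}$, and so $\mE|\theta_j-\theta_{j-1}|^2\le C_r\epsilon$.

Now let $j$ be linear. The operator $D_j=\Gamma_{j-1}-\Gamma_j$ is $\cG_{j-1}$-measurable. Given $\cG_{j-1}$, let $H\sim N(0,D_j)$ be an independent symmetric random matrix, and put $A_j=\mE_HH^2$. We have $D_j\preceq\Gamma_{j-1}\Lambda_j^\top\Lambda_j\Gamma_{j-1}$ and $\sum_jD_j\preceq\Gamma_0$. Therefore
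\begin{equation}\label{budget}
\mE\tr A_j=\mE\tr D_j\le4\epsilon d,\qquad\sum_{j\text{ linear}}A_j\preceq(1+1/d)I .
\end{equation}
In Steps 1 and 2 we prove that
\begin{equation}\label{incr}
\mE|\theta_j-\theta_{j-1}|^2\le m_1^2\,\mE\la\theta_{j-1},A_j\theta_{j-1}\ra+C_r\sqrt\epsilon .
\end{equation}

\emph{Step 1: a Gaussian coupling.} Condition on $\cG_{j-1}$. The mean $\bar W_j$ is an affine function of $Y_j$. If $W$ had law $\nu_{j-1}$, then $\bar W_j$ would have law $N(\bar W_{j-1},D_j)$. By data processing, its actual law has relative entropy at most $\KL(\pi_{j-1}\|\nu_{j-1})$ with respect to this Gaussian. By \eqref{lsi} and \eqref{close}, it can be coupled to $U\sim N(\bar W_{j-1},D_j)$ so that, after removing the conditioning, $\mE|U-\bar W_j|^2\le4\epsilon$.

Put $\nu'=N(U,\Gamma_j)$. The average of $\nu'$ over $U$ is $\nu_{j-1}$. From \eqref{close} and \eqref{means} we obtain
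\begin{equation}\label{nuprime}
\mE|\theta_j-\nu'(\theta)|^2\le C_r\epsilon,\qquad
\mE|\nu'(\cR)-m_1I|^2\le C_r\,\mE\cW^2(\nu',\nu_0)\le C_r\epsilon d .
\end{equation}
Applying \eqref{poinc} to the map $U\mapsto\nu'(\theta)$ now gives
\begin{equation}\label{pstep}
\mE|\theta_j-\theta_{j-1}|^2\le\mE|\nu'(\theta)-\nu_{j-1}(\theta)|^2+C_r\sqrt\epsilon
\le\mE\big|\nu'(\nabla\theta[H])\big|^2+C_r\sqrt\epsilon .
\end{equation}

\emph{Step 2: the derivative of the solution.} Where $\|W\|<2+3\Delta$, we have $\nabla\theta[H]=\cR H\theta$. Thus, almost everywhere,
\[
\nabla\theta[H]=m_1H\theta+(\cR-m_1I)H\theta+Z[H].
\]
The linear map $Z=Z(W)$ vanishes on that set, and everywhere it has rank at most $d$ and norm at most $C_r$. We bound the three terms in reverse order.

Since $D_j\preceq\frac2dI$, we have $\mE_H|Z[H]|^2\le2\|Z\|^2$. The measure $\pi_{j-1}$ is supported on $\Omega$. Hence
\[
\mE|\nu'(Z[H])|^2\le C_r\,\mE\,\nu_{j-1}(\|W\|\ge2+3\Delta)\le C_r\Delta^{-2}\,\mE\cW^2(\pi_{j-1},\nu_{j-1})\le C_r\epsilon .
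\]

By \eqref{poinc}, the covariance of $\theta$ under either $\nu'$ or $\nu_{j-1}$ is at most $(C_r/d)I$. The cross-covariance tensor therefore satisfies
\[
|\Cov_{\nu'}(\cR,\theta)|^2\le\|\Cov_{\nu'}\theta\|\,\nu'(|\cR|^2)\le C_r .
\]
For the middle term this gives
\[
\mE_H\big|\nu'\big((\cR-m_1I)H\theta\big)\big|^2\le\frac2d\big|\nu'\big((\cR-m_1I)\otimes\theta\big)\big|^2
\le\frac{C_r}d\big(|\nu'(\cR)-m_1I|^2+1\big).
\]
By \eqref{nuprime} and $d\ge1/\epsilon$, the expectation is at most $C_r\epsilon$.

For the first term, Jensen's inequality, \eqref{budget} and \eqref{means} give
\begin{align*}
\mE|H\nu'(\theta)|^2\le\mE\,\nu_{j-1}(\la\theta,A_j\theta\ra)
&\le\mE\la\nu_{j-1}(\theta),A_j\nu_{j-1}(\theta)\ra+(C_r/d)\,\mE\tr A_j\\
&\le\mE\la\theta_{j-1},A_j\theta_{j-1}\ra+C_r\sqrt\epsilon .
\end{align*}
This is at most $C_r$, so the cross terms in \eqref{pstep} contribute at most $C_r\sqrt\epsilon$. We have proved \eqref{incr}.

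\emph{Step 3: the recursion.} Let $j_1<\dots<j_r$ be the linear indices. Put $\vartheta_k=\theta_{j_k-1}$ for $k\le r$, and let $\vartheta_{r+1}$ be the final posterior mean. For $l\le k$, the matrix $A_{j_l}$ is $\cG_{j_l-1}$-measurable and positive semidefinite. Conditional Jensen therefore gives
\[
\mE\la\vartheta_l,A_{j_l}\vartheta_l\ra\le\mE\la\vartheta_k,A_{j_l}\vartheta_k\ra .
\]
Also $|\theta_0|^2\le m_1^2+C_r\sqrt\epsilon$. Sum the squared martingale increments, and use \eqref{incr}, \eqref{budget} and \eqref{semi}. We obtain
\[
\mE|\vartheta_1|^2\le\tau^2+C_r\epsilon^{1/4},\qquad
\mE|\vartheta_{k+1}|^2\le\tau^2+\tau^2\,\mE|\vartheta_k|^2+C_r\epsilon^{1/4}.
\]
Since $\tau<1$, it follows that $\mE|\vartheta_{r+1}|^2\le\sum_{i=1}^{r+1}\tau^{2i}+C_r\epsilon^{1/4}$. On the other hand, $\mE|\theta|^2\ge\sum_{i\ge1}\tau^{2i}-C_r\epsilon^{1/4}$ by \eqref{semi} and \eqref{close}. Finally, $\tau^{r+2}\ge1/4$ and $1-\tau^2\le2/3$. Thus
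\[
\mE|\hat\theta-\theta|^2\ge\mE|\theta|^2-\mE|\vartheta_{r+1}|^2\ge\frac{\tau^{2r+4}}{1-\tau^2}-C_r\epsilon^{1/4}\ge\frac3{32}-C_r\epsilon^{1/4}.
\]
None of the constants $C_r$ depends on $C_0$, so a large $C_0$ completes the proof.
\end{proof}

\subsection{Nonlinear Observations}
An observation with a small Hessian can be replaced by a linear one and two hints. The first hint is a noisy copy of its gradient. It ensures that the linearization is accurate under the actual posterior, which need not be log-concave.

\begin{pro}\label{p:smooth}
Let $\epsilon$ and $d$ be as in Proposition~\ref{p:linear}. Consider an experiment whose first $r$ observations satisfy
\begin{equation}\label{hess}
\mE|\nabla\Phi_k(W)|^2\le n,\qquad\mE|\nabla^2\Phi_k(W)|^2\le n,\qquad n=\frac{\epsilon d^3}{64r^2}.
\end{equation}
Suppose that these are followed by one last observation, of cost at most $\epsilon d^2/4$. Then every estimator satisfies $\mE|\hat\theta-\theta|^2\ge1/16$.
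\end{pro}
\begin{proof}
We simulate the experiment within one covered by Proposition~\ref{p:linear}. Put $s=16r/d$. When the original experiment asks for $\Phi(W)+\xi$, where $\Phi=\Phi_k$ and $k\le r$, make three observations with independent noises:
\begin{enumerate}
\item Observe the hint $\sqrt s\,\nabla\Phi(W)+\xi'$. Let $\Lambda$ be the conditional mean of $\nabla\Phi(W)$ given everything observed so far.
\item Make the linear observation $\sqrt2\,\Lambda W+\xi''$.
\item Observe the hint $\sqrt2\,(\Phi(W)-\Lambda W)+\xi'''$.
\end{enumerate}
Return the sum of the last two, divided by $\sqrt2$. This is $\Phi(W)$ plus fresh standard Gaussian noise, so the original experiment is reproduced exactly. Its last observation is treated as a hint.

Each linear observation costs $2\mE|\Lambda|^2\le2n$, and $2rn\le\epsilon d^3$. We claim that each hint in items 1 and 3 costs at most $\epsilon d^2/(4r)$. For item 1 the cost is at most $sn=\epsilon d^2/(4r)$.

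For item 3, argue by induction on $k$. Let $j$ be the index of item 1. Since $8/\Delta^2\le\epsilon d^2/4$, the induction hypothesis gives $J_j\le\epsilon d^2$. The I-MMSE identity \cite{gsv} states that
\[
I(V;\sqrt sV+\xi)=\frac12\int_0^s\mE\big|V-\mE[V\mid\sqrt uV+\xi]\big|^2du
\]
for a square integrable random vector $V$. The integrand is nonincreasing in $u$. Apply this to $V=\nabla\Phi(W)$, conditionally on $\cG_{j-1}$. Since $\nu_j=\nu_{j-1}$, Lemma~\ref{l:post} gives
\[
\frac s2\,\mE|\nabla\Phi(W)-\Lambda|^2\le I(W;Y_j\mid\cG_{j-1})
=\mE\KL(\pi_j\|\nu_j)-\mE\KL(\pi_{j-1}\|\nu_{j-1})\le\epsilon d .
\]
Item 3 therefore costs $2\mE|\nabla\Phi(W)-\Lambda|^2\le4\epsilon d/s=\epsilon d^2/(4r)$, as claimed.

The prior, these $2r$ hints and the last hint together contribute at most $\epsilon d^2(\frac14+\frac12+\frac14)$ to $J_j$. Proposition~\ref{p:linear} applies.
\end{proof}

Averaging over a Gaussian sample supplies the derivative bounds in \eqref{hess}, with no dependence on the dimension.

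\begin{lemma}\label{l:herm}
Let $\varphi:\mR^d\to\mR$ be bounded and measurable, and let $w\sim N(0,\Sigma)$ with $\Sigma=aI-W$. Put $U_0(W)=\mE_w\varphi(w)$ and $U_1(W)=\mE_w[\varphi(w)\Sigma^{-1}w]$. These maps are smooth near $\Omega$. On $\Omega$,
\[
|\nabla^kU_i(W)|^2\le C_r\,\mE_w\varphi(w)^2\qquad(i=0,1;\ k=1,2).
\]
\end{lemma}
\begin{proof}
The function $U(\mu,\Sigma)=\mE_w\varphi(\mu+w)$ is smooth for $\Sigma\succ0$. It satisfies $\nabla_\Sigma U=\frac12\nabla_\mu^2U$. At $\mu=0$ we have $U_0=U$ and $U_1=\nabla_\mu U$. So it suffices to bound $\nabla_\mu^lU$ for $l\le5$. If $\mathrm{He}_l$ is the Hermite tensor of order $l$, then
\[
\nabla^l_\mu U(0,\Sigma)=(\Sigma^{-1/2})^{\otimes l}\,\mE_w[\varphi(w)\mathrm{He}_l(\Sigma^{-1/2}w)].
\]
Bessel's inequality bounds its squared norm by $l!\,(2\Delta)^{-l}\mE_w\varphi(w)^2$.
\end{proof}

\section{Deriving the Minimax Rates}\label{sec:derive}
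For an $\alpha$-private channel $Q$, put $Q_0=Q(\cdot\mid0,0)$. The channel has a density $q(o\mid x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $Q_0$, and we take $q(o\mid0,0)=1$.

\subsection{Case 1: Unrestricted Rounds}
\begin{proof}[Proof of Theorem \ref{t1}]
Here $\lambda=N^{-1/(2\zeta+\gamma+1)}\le1$, $\eta\le1$, and $\eta G^2\le C/(\lambda N)=C\lambda^{2\zeta+\gamma}$. By convexity, $\|\hat f-f_\rho\|_\rho^2$ is at most the average of $\|g_t\|_\rho^2$ over $t>T/2$. If $\zeta\le1/2$, Proposition~\ref{p:rough} bounds its expectation by $C\lambda^{2\zeta}$. If $\zeta>1/2$, then $\lambda\ge T^{-1/2}$. Proposition~\ref{p:sm} gives the same bound on choosing $q\ge4$ with $(2\zeta+\gamma-1)q/2\ge2\zeta+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\lambda=(32N)^{-1/(2\zeta+\gamma+1)}$, $d=\lfloor\lambda^{-\gamma}\rfloor$ and $h^2=\lambda^{2\zeta-1}/(2d)$. Then $d\lambda\le1$ and $h^2\le\lambda^{2\zeta+\gamma-1}\le1$. Give each of $e_1,\dots,e_d$ mass $\lambda$, and put the remaining mass at $0$. For $s\in\{-1,1\}^d$, let $y=\pm1$ have conditional mean $h\la s,x\ra$.

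The operator $L$ has $d$ nonzero eigenvalues, all equal to $\lambda$. Hence $\cN(t)\le d(\lambda/t)^\gamma\le t^{-\gamma}$ and $\|L^{-\zeta}f_\rho\|_\rho^2=1/2$. All these distributions belong to $\mathcal P$.

Changing one sign changes the distribution by $\lambda h$ in total variation. The two message densities then differ by at most $(e^\alpha-e^{-\alpha})\lambda h$, and both are at least $e^{-\alpha}$. Their $\chi^2$ divergence is thus at most $16\alpha^2\lambda^2h^2$. By the chain rule, the transcripts have relative entropy at most $16N\lambda^2h^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $s$, the sign of $\hat f(e_j)$ therefore differs from $s_j$ with probability at least $1/4$. The average risk is at least $d\lambda h^2/4=\lambda^{2\zeta}/8$.
\end{proof}

\subsection{Case 2: One Round}
\begin{proof}[Proof of Theorem \ref{t3}]
The loss of the clipped estimator is at most $4$, so we may assume that $N$ is large. Then $\lambda\le1$ and $\eta\le1/4$. Define $S_0$ from $z_0$ as $S$ was defined from $z$.

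The vectors $(L+\lambda)^{-1/2}\phi_{v_i}$ are independent centered Gaussians. Their covariance $\Gamma$ has $\|\Gamma\|\le1$ and $\tr\Gamma=\cN(\lambda)$. By \cite{kl}, for $t\ge1$, their empirical covariance is within $C(\sqrt s+s)$ of $\Gamma$ in operator norm with probability at least $1-e^{-t}$, where $s=(\tr\Gamma+t)/m$. Take $t=\lambda^{-\gamma}$ and $a_1\ge1$ large. Then, with probability at least $1-e^{-\lambda^{-\gamma}}$, inequality \eqref{good} holds with $S_0S_0^*$ in place of $\tilde L$ and $1/4$ in place of $1/2$.

For each $x$, the variable $|z_0(x)|^2$ is $K(x,x)/m$ times a chi-square variable with $m$ degrees of freedom. Hence $\mE\|S-S_0\|_{\rm HS}^2\le Ce^{-cm}$. Since $\mE\|S_0\|_{\rm HS}^2\le1$, we get $\mE\|\tilde L-S_0S_0^*\|\le Ce^{-cm}$. As $m\ge\lambda^{-\gamma}$, Markov's inequality shows that \eqref{good} fails with probability at most $C\lambda^{2\zeta}$.

Next, $\eta G^2m/\lambda\le Ca_1\lambda^{-1-\gamma-2\bar\zeta}/N\le1/2$ if $a_2$ is large. Also $S^*S\preceq S_0^*S_0$, and $A\mapsto\cN_A(\lambda)$ is monotone and concave. Hence
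\[
\mE\cN_{\tilde L}(\lambda)\le\mE\cN_{S_0S_0^*}(\lambda)\le\cN(\lambda).
\]
Proposition~\ref{p:one} bounds the risk by $C\lambda^{2\zeta}+C\lambda^{2u-\gamma}/m$. This is at most $C\lambda^{2\zeta}$, because $2u+2\bar\zeta-1=2\zeta$.
\end{proof}

\subsection{Case 3: $r$ Rounds}
\begin{proof}[Proof of Theorem \ref{t4}]
We use the notation of Section~\ref{sec:rounds}. We may assume that $|\hat f|\le1$, since clipping does not increase the loss. For a large constant $A=A(\zeta,\gamma)$, put
\[
d=\big\lceil(2r)^AN^{\gamma/(2+\gamma)}\big\rceil,\qquad\lambda=\frac{d^{-1/\gamma}}{30},\qquad p=d\lambda,\qquad\beta^2=\frac{\Delta^2\lambda^{2\zeta}}{5p}.
\]
With $\iota=(2\zeta+\gamma-1)/\gamma\in(0,1]$, we have
\begin{equation}\label{par}
p\le1/30,\qquad d\ge(2r)^A,\qquad Np^2\le(2r)^{-A}d^3,\qquad\beta^2\le6\Delta^2d^{-\iota}.
\end{equation}

\emph{Step 1: the distributions.} For $W\in\Omega$, let $w\sim N(0,\Sigma)$ and define
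\[
x(w)=\frac{w}{\max(|w|,\sqrt{10d})},\qquad E=\{|w|^2\le10d,\ |\beta\la\theta,w\ra|\le1\}.
\]
The variable $\beta\la\theta,w\ra$ has variance at most $\beta^2/(2\Delta)\le1$. Gaussian tail bounds give $\Pr(E^c)\le\delta:=3e^{-d^\iota/8}$.

Define $\rho_W$ as follows. With probability $p$, draw $w$. If $E$ holds, output $x=x(w)$ and a label $y=\pm1$ with mean $\beta\la\theta,w\ra$. In all other cases output $(0,0)$. The regression function is linear, $f_\rho(x)=\beta\sqrt{10d}\,\la\theta,x\ra$, and $\|f_\rho\|_\rho^2\le p\beta^2/(2\Delta)$.

By Cauchy--Schwarz, $\Sigma\succeq\mE[ww^\top\mathbf 1_E]\succeq(1-\sqrt{3\delta})\Sigma\succeq\Sigma/2$. So $L$ has $d$ nonzero eigenvalues, all in $[\lambda\Delta/10,\lambda/2]$. Using $2\zeta\le1$, we find
\[
\cN(t)\le d(\lambda/t)^\gamma\le t^{-\gamma},\qquad
\|L^{-\zeta}f_\rho\|_\rho^2\le\Big(\frac{10}{\lambda\Delta}\Big)^{2\zeta}\frac{p\beta^2}{2\Delta}\le1 .
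\]
Thus $\rho_W\in\mathcal P$. We bound the average risk for $W\sim\pi_0$.

\emph{Step 2: removing the truncation.} For a channel $Q$ and a message $o$, put
\[
q_0(w)=\tfrac12\sum_{y=\pm1}q(o\mid x(w),y)-1,\qquad q_1(w)=\tfrac12\sum_{y=\pm1}y\,q(o\mid x(w),y).
\]
These functions do not depend on $W$ and are bounded by $2\alpha$. Define
\[
h_o(W)=p\,\mE_w[q_0(w)+\beta\la\theta,w\ra q_1(w)].
\]
Then $|h_o|\le4p\alpha$ and $\int h_o\,Q_0(do)=0$, so $1+h_o$ is a probability density with respect to $Q_0$. Let $\mE'$ denote expectation when the protocol receives its messages from these densities.

The true message density is obtained by inserting $\mathbf 1_E$ in the expectation that defines $h_o$. The two densities differ by at most $2p\alpha(\delta+\sqrt\delta)\le4p\alpha\sqrt\delta$. Their $\chi^2$ divergence is therefore at most $32p^2\alpha^2\delta$. By the chain rule, \eqref{par} and Pinsker's inequality, the transcripts are within $4\sqrt{d^3\delta}$ in total variation. Hence
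\begin{equation}\label{surr}
\mE\|\hat f-f_\rho\|_\rho^2\ge\mE'\|\hat f-f_\rho\|_\rho^2-16\sqrt{d^3\delta}.
\end{equation}

\emph{Step 3: one round is one observation.} Since $|2\sqrt e\,h_o|\le1/2$, we can define $\varphi_o=\arcsin(2\sqrt e\,h_o)$. Recall that $\la\theta,w\ra=\la e_1,\Sigma^{-1}w\ra$. Lemma~\ref{l:herm} and the chain rule give
\begin{equation}\label{phib}
|\nabla\varphi_o|^2+|\nabla^2\varphi_o|^2\le C_rp^2\alpha^2\qquad\text{on }\Omega .
\end{equation}

Generate a user's message as follows. Draw independent candidates $o_1,o_2,\dots$ from $Q_0$, and mark each independently with probability $1/4$. A marked candidate is accepted. For an unmarked candidate $o$, observe $Y=\varphi_o(W)+\xi$ with $\xi\sim N(0,1)$, and accept with probability $(1+\sin Y)/3$. Return the first accepted candidate. Since $\mE_\xi\sin Y=e^{-1/2}\sin\varphi_o=2h_o$, the probability of accepting $o$ is
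\[
\tfrac14+\tfrac14(1+2h_o)=\tfrac12(1+h_o).
\]
So the returned message has density exactly $1+h_o$.

Only the candidates before the first mark can need an observation. Their expected number is $3$, and they can be listed before any of them is observed. We may therefore make all the observations of a round at once, as a single vector $\Phi(W)+\xi$. All auxiliary randomness is included in $\cG_0$. By \eqref{phib} and \eqref{par},
\[
\mE'|\nabla\Phi(W)|^2+\mE'|\nabla^2\Phi(W)|^2\le C_rNp^2\le C_r(2r)^{-A}d^3 .
\]
For large $A$, this gives \eqref{hess}, and also $d\ge1/\epsilon$.

\emph{Step 4: from an arbitrary predictor to the solution.} Put $\varphi(w)=\hat f(x(w))/\beta$, and define
\[
\ell=\mE_w(\varphi(w)-\la\theta,w\ra)^2,\qquad\Theta(W)=\mE_w[\varphi(w)\Sigma^{-1}w].
\]
Bessel's inequality gives $|\Theta(W)-\theta|^2\le\ell/(2\Delta)$. The vector $\Theta(W)$ is not yet an estimator, since it depends on the unknown design. However, the map $\Theta$ is determined by the transcript, and Lemma~\ref{l:herm} gives $|\nabla\Theta(W)|^2\le C_r(1+\ell)$.

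Suppose that $\mE'\ell\le\Delta/100$. Make the last observation $Y=10\sqrt d\,\Theta(W)+\xi$. Its cost is at most $C_rd$, which is at most $\epsilon d^2/4$ for large $A$. The estimator $Y/(10\sqrt d)$ of $\theta$ has mean square error at most $1/200+1/100<1/16$. This contradicts Proposition~\ref{p:smooth}. Hence $\mE'\ell>\Delta/100$.

\emph{Step 5: conclusion.} Splitting the expectation in $\ell$ over $E$ and $E^c$ gives
\[
p\beta^2\ell\le\|\hat f-f_\rho\|_\rho^2+2(\delta+\sqrt{3\delta}).
\]
Together with \eqref{surr}, this yields
\[
\mE\|\hat f-f_\rho\|_\rho^2\ge\frac{\Delta^3\lambda^{2\zeta}}{500}-22\sqrt{d^3\delta}.
\]
Since $\Delta\ge1/d$, the first term is at least $cd^{-3-1/\gamma}$. The second decays faster than every power of $d$, and $d\ge2^A$. For large $A$ the risk is therefore at least
\[
\Delta^3\lambda^{2\zeta}/1000\ge(2r)^{-C}N^{-2\zeta/(2+\gamma)},
\]
where $C$ depends only on $\zeta$ and $\gamma$.
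\end{proof}

\end{document}
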